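\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathbb T}
\newcommand{\F}{\mathcal F}
\newcommand{\Lg}{\mathcal L}
\newcommand{\fa}{\mathfrak a}
\newcommand{\eps}{\varepsilon}

\title{How Far Constant Irreversible Perturbations of\\
Langevin Dynamics Can Exceed the Fisher Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a Gaussian target on $\R^d$ with precision $S$, the largest spectral gap
that a constant skew-symmetric perturbation $J$ of Langevin dynamics can
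produce is $\Tr(S)/d$. A recent design for non-Gaussian targets replaces $S$
by the Fisher information matrix $\F$ and aims at the rate $\Tr(\F)/d$. We
study how far this rate can be exceeded, in continuous time and for smooth,
strongly convex potentials with bounded Hessian. In even dimension, every
positive definite quadratic potential has perturbations with arbitrarily small
Hessian for which a constant $J$ nearly doubles the rate. In large even
dimension the spectral gap can be arbitrarily large, even when the Hessian lies
between $I$ and $(1+\eps)I$. We also prove obstructions in the limit where the
distance $\delta$ to a fixed Gaussian tends to zero. Any gain requires $\|J\|$
of order at least $1/\delta$, and in odd dimension the gap cannot exceed the
largest eigenvalue of $S$. Finally, if the Hessian is within a factor $\kappa$
of a constant matrix, the inverse of the worst-case autocorrelation time is at
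most $(1+\kappa)\Tr(\F)/d$. For every $\kappa>1$, the factor $1+\kappa$ is the
best one that holds in all dimensions.
\end{abstract}

\section{Introduction}

Many problems in Bayesian statistics and computational physics come down to
averaging a function against a density $\pi\propto e^{-V}$ on $\R^d$.
Overdamped Langevin dynamics is a standard tool for this task. Adding the drift
$-J\nabla V$, with $J$ a constant skew-symmetric matrix, keeps $\pi$ invariant
and never decreases the spectral gap \citep{hwang1993,hwang2005}. This paper
asks how much such an \emph{irreversible perturbation} can achieve when the
target is not Gaussian.

For a Gaussian with precision $S$, \citet{lelievre2013} proved that the optimal
gap is $\Tr(S)/d$. \citet{zhu2026} carry this criterion to general targets by
substituting the Fisher information matrix $\F$ for $S$, and they select among
the resulting matrices $J$ by minimizing a proxy for discretization error.
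Under a diagonalizability assumption, they show that the \emph{Fisher rate}
$\Tr(\F)/d$ is attained up to a small error for near-Gaussian targets. That
estimate is one-sided, and leaves open whether another constant $J$ could do
much better. For general measure-preserving drifts, the large-amplitude limit
of the gap is governed by the eigenfunctions of the flow
\citep{constantin2008,franke2010}, and suitable flows give arbitrarily fast
convergence \citep{feng2026}. A constant $J$ is far more rigid. Its flow
conserves $V$, which limits the variance reduction it can provide
\citep{reybellet2015,duncan2016}. One might therefore expect the optimal gap
to vary continuously near a Gaussian, and to stay comparable to the Fisher
rate.

We show that both expectations fail. In even dimension, the optimal gap jumps
by a factor of at least two at every Gaussian (Theorem~\ref{thm:double}). As
the even dimension grows, the jump becomes unbounded, provided that the
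spectrum of $S$ stays in a fixed range and has variance bounded below
(Theorem~\ref{thm:unbounded}). Upper bounds show that parity, anisotropy and a
large $J$ are each needed for this (Theorem~\ref{thm:obstruct}). The
worst-case asymptotic variance behaves differently. If the Hessian is within a
factor $\kappa$ of a constant matrix, the corresponding rate exceeds the Fisher
rate by a factor of at most $1+\kappa$, and this is sharp in high dimension
(Theorem~\ref{thm:ceiling}). All results concern continuous time, and the
targets in the examples are specially constructed.

The examples come from one construction. A perturbation of $V$ of size
$\delta$, multiplied by a matrix $J$ of size $1/\delta$, produces a Hamiltonian
drift of order one. By making this drift oscillate, we imitate
\emph{state-dependent} perturbations, both reversible and irreversible, that
act along the level sets of $V$. The idea of perturbing a periodic Hamiltonian
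flow so that it stirs its energy levels goes back to \citet{katok1973}. We
implement it with the laminates of homogenization theory \citep{tartar2009},
added one rank-one term at a time as in \citet{nash1954}. Related effects are
known for convection-enhanced diffusion \citep{fannjiang1994} and for the Hall
effect in composites \citep{briane2009}.

Section~\ref{sec:background} fixes the setting. Section~\ref{sec:results}
states the results, Section~\ref{sec:construction} describes the construction,
and Section~\ref{sec:conclusion} lists open questions.
Appendix~\ref{app:prep} contains the preparatory limit theorems, and
Appendix~\ref{app:proofs} contains the proofs of the main statements.

\section{Background on irreversible acceleration}\label{sec:background}

We call $V$ \emph{admissible} if it is smooth, $\nabla V(0)=0$, and
$cI\preceq\nabla^2V\preceq c^{-1}I$ for some $c>0$. For $J=-J^\top$, the
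diffusion
\[
 \mathrm dX_t=-(I+J)\nabla V(X_t)\,\mathrm dt+\sqrt2\,\mathrm dB_t
\]
has invariant law $\pi\propto e^{-V}$ and generator
$\Lg_J=\Delta-(I+J)\nabla V\cdot\nabla$. The Fisher information matrix is
$\F=\E_\pi[\nabla V\nabla V^\top]=\E_\pi[\nabla^2V]$.

\subsection{Three measures of speed}

With $f$ ranging over mean-zero unit vectors of the complex space $L^2(\pi)$,
in the domain of $\Lg_J$ where needed, define
\begin{align*}
 \gamma(V,J)&=\inf\{\Re\lambda:\lambda\in\sigma(-\Lg_J),\ \lambda\ne0\},\\
 \tau(V,J)&=\sup_f\,\Re\langle(-\Lg_J)^{-1}f,f\rangle,\\
 \psi(V,J)&=\inf_{\omega\in\R}\,\inf_f\|(\Lg_J+i\omega)f\|.
\end{align*}
The first is the spectral gap. The second is the worst-case integrated
autocorrelation time: $2\tau$ is the largest asymptotic variance of the time
average of an observable with unit variance. The third controls convergence at
all times, since the semigroup has norm at most $5e^{-\psi t}$ on mean-zero
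functions \citep[Theorem~1.3]{wei2021}. The definitions give
\begin{equation}\label{eq:order}
 \psi\le\gamma,\qquad\psi\le1/\tau.
\end{equation}
A lower bound on $\psi$ is thus an improvement in all three senses. For
irreversible processes the spectral gap can be much larger than such
non-asymptotic rates; see \citet{xu2026} and \citet{eberle2026}.

\subsection{Rates of a form}\label{sec:forms}

Let $\mu$ be a probability measure with an admissible potential. Let $A$ be a
bounded real matrix field with $A+A^\top\succeq cI$, and set
\[
 \fa(f,\phi)=\int\nabla\bar\phi^\top A\,\nabla f\,\mathrm d\mu .
\]
Let $G\subset O(d)$ be a compact group preserving $\mu$. An
\emph{$\eta$-mode} is a pair $(\lambda,f)$, where $\lambda\in\mathbb C$ and
$f\in H^1(\mu)$ is $G$-invariant with mean zero and $\|f\|=1$, such that
\begin{equation}\label{eq:mode}
 |\fa(f,\phi)-\lambda\langle f,\phi\rangle|\le\eta\|\phi\|
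 \quad\text{for all $G$-invariant }\phi\in C_c^\infty .
\end{equation}
By density, \eqref{eq:mode} extends to invariant $\phi\in H^1(\mu)$. Let
$\gamma(\mu,A,G)$ be the infimum of $\Re\lambda$ over $0$-modes. Let
$\psi(\mu,A,G)$ be the infimum of $\eta$ over $\eta$-modes with
$\Re\lambda=0$. We omit $G$ when it is trivial, and we write $\Lambda$ for
either $\gamma$ or $\psi$. The two agree when $A$ is symmetric.

The operator $-\Lg_J$ is associated with the form for $A=I-J$. It has compact
resolvent by \eqref{eq:tail} below, so $\Lambda(V,J)=\Lambda(\pi,I-J)$. A
linear change of variables $y=Tx$ replaces $A$ by $TAT^\top$.

We use one fact about Gaussians \citep{metafune2002}. If
$\mu=\mathcal N(0,s^{-1}I)$ and $A$ is constant, the eigenvalues of the
associated operator are the combinations of the eigenvalues of $sA$ with
nonnegative integer coefficients. Hence
\begin{equation}\label{eq:OU}
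 \gamma(\mu,A)=s\min\Re\,\sigma(A).
\end{equation}

\section{Limits of position-independent irreversible perturbations}
\label{sec:results}

For $S=S^\top\succ0$ we write $\gamma_\star=\Tr(S)/d$ and consider the
near-Gaussian potentials
\begin{equation}\label{eq:Vdelta}
 V_\delta(x)=\tfrac12x^\top Sx+\delta\,r(x),
\end{equation}
where $r$ is a Schwartz function with $\nabla r(0)=0$. They are admissible for
small $\delta$, and their Fisher rate is $\gamma_\star+O(\delta)$.

\subsection{Near-Gaussian targets in even dimension}

\begin{thm}[Doubling]\label{thm:double}
Let $d$ be even, $S\succ0$ and $\eps>0$. There are $r$ as in
\eqref{eq:Vdelta} and $J=-J^\top$ such that, for all sufficiently small
$\delta>0$,
\[
 \gamma(V_\delta,J/\delta)\ \ge\ \psi(V_\delta,J/\delta)\ \ge\
 2\gamma_\star-\eps .
\]
\end{thm}

The proof is in Appendix~\ref{app:double}. The factor two is easy to picture
in the plane. A Gaussian rotates all its level sets at the same frequency, so
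linear observables stay coherent and decay at rate $\gamma_\star$. If the
frequency depends on the energy, fast rotation winds these observables into
spirals, which diffusion erases. Functions of the energy remain, and they decay
at rate $2\gamma_\star$. In higher dimension the other first integrals of the
flow have to be destroyed as well.

Since the flow always conserves the energy, $2\gamma_\star$ looks like a
barrier. For the spectral gap it is not.

\begin{thm}[Unbounded spectral gap]\label{thm:unbounded}
Fix $\beta>1$, $v>0$ and $L>0$. There is $d_0=d_0(\beta,v,L)$ with the
following property. Let $d\ge d_0$ be even, and suppose that
\[
 I\preceq S\preceq\beta I,\qquad \frac1d\,\|S-\gamma_\star I\|_F^2\ge v .
\]
Then there are $r$ as in \eqref{eq:Vdelta} and $J=-J^\top$ such that
$\gamma(V_\delta,J/\delta)\ge L$ for all sufficiently small $\delta>0$.
\end{thm}

The proof is in Appendix~\ref{app:unbounded}. For example, take half the
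eigenvalues of $S$ equal to $1+\eps/3$ and half equal to $1+2\eps/3$. For any
$\eps,L>0$, this gives a potential with
$I\preceq\nabla^2V\preceq(1+\eps)I$ and a constant perturbation with spectral
gap at least $L$.

\subsection{When can the Fisher rate be exceeded?}

\begin{thm}[Obstructions]\label{thm:obstruct}
Fix $d$ and $S\succ0$. Let $V_n$ be admissible with
$\delta_n:=\sup_x\|\nabla^2V_n(x)-S\|\to0$. Let $J_n$ be arbitrary
skew-symmetric matrices, and put $\bar\gamma=\limsup_n\gamma(V_n,J_n)$.
\begin{enumerate}
\item[(i)] If $\delta_n\|J_n\|\to0$, then $\bar\gamma\le\gamma_\star$.
\item[(ii)] If $d$ is odd, then $\bar\gamma\le\sigma_{\max}(S)$.
\item[(iii)] If $S$ is a multiple of the identity, or if $d=2$, then
$\bar\gamma\le2\gamma_\star$.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:obstruct}. Part~(i) shows that the strength
$1/\delta$ used above has the smallest possible order. Parts~(ii) and~(iii)
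show that Theorem~\ref{thm:unbounded} fails without the parity assumption or
without the anisotropy assumption. Together with Theorem~\ref{thm:double}, they
also determine the largest possible $\bar\gamma$ in two cases. It is $\Tr(S)$
in the plane. At the standard Gaussian, it is $2$ in even dimension and $1$ in
odd dimension.

\begin{rmk}
Part~(i) is a converse to the spectral gap stability theorem of
\citet[Section~3.5]{zhu2026}. For fixed $S$, their discretization proxy
$\mathcal E_2(J)=-\Tr(J\F J\F)$ is comparable to $\|J\|^2$. So the Fisher rate
cannot be exceeded asymptotically when $\mathcal E_2=o(\delta^{-2})$. In even
dimension it can be exceeded with $\mathcal E_2=O(\delta^{-2})$.
\end{rmk}

\subsection{The sharp limit for asymptotic variance}

\begin{thm}[Sharp ceiling]\label{thm:ceiling}
\leavevmode
\begin{enumerate}
\item[(a)] Let $V$ be admissible, with $Q\preceq\nabla^2V\preceq\kappa Q$ for
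a constant matrix $Q\succ0$. For every $J=-J^\top$,
\[
 \psi(V,J)\le\frac1{\tau(V,J)}\le(1+\kappa)\frac{\Tr(\F)}d .
\]
\item[(b)] Let $\kappa>1$ and $\eps>0$. In every sufficiently large even
dimension there are $V$ as in (a), with $Q$ a multiple of the identity, and
$J=-J^\top$ such that
\[
 \psi(V,J)\ge(1+\kappa-\eps)\frac{\Tr(\F)}d .
\]
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:ceiling}. Part~(a) is a short quantitative
form of the known obstruction from energy conservation; the main content is
part~(b). Letting $\kappa\to1$ in (a) shows that Theorem~\ref{thm:double} is
sharp for $\psi$ and $1/\tau$, for every $S$ and every even $d$. It also shows
that the large gap in Theorem~\ref{thm:unbounded} does not bring a
correspondingly small variance.

\section{Construction of the perturbations}\label{sec:construction}

Let $d=2k$ and identify $\R^d$ with $\mathbb C^k$ through
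$z_j=y_{2j-1}+iy_{2j}$. Let $J_0$ be multiplication by $i$. Fix a diagonal
matrix $S\succ0$ and an admissible radial potential $W_0(y)=U(|y|)$, with $U$
real analytic on $(0,\infty)$. Put $\mu\propto e^{-W_0}$.

Partition the $k$ coordinate planes into $p$ groups, of sizes
$k_1,\dots,k_p$. Let $\rho_\alpha(y)$ be the Euclidean norm of the coordinates
in group $\alpha$, and let $\nu$ be the law of
$\rho=(\rho_1,\dots,\rho_p)$ under $\mu$. Let $D$ be the $p\times p$ diagonal
matrix whose $\alpha$th entry is the mean of the diagonal entries of $S$ in
group $\alpha$. Rates for $\nu$ are defined as in Section~\ref{sec:forms},
using functions $F$ such that $F(\rho(y))$ lies in $H^1(\mu)$, or in
$C_c^\infty(\R^d)$ for test functions.

\begin{prop}[Imitating state-dependent perturbations]\label{prop:imitate}
Let $C$ be a smooth bounded $p\times p$ matrix field on $(0,\infty)^p$ with
\[
 C+C^\top\succeq0,\qquad C(\rho)\rho=C(\rho)^\top\rho=0 .
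\]
Let $\Lambda\in\{\gamma,\psi\}$ and $L<\Lambda(\nu,D+C)$, and put
$J=-S^{-1/2}J_0S^{-1/2}$. There is a Schwartz function $r$ with
$\nabla r(0)=0$ such that, for all sufficiently small $\delta>0$,
\[
 \Lambda\big(W_0(S^{1/2}\cdot)+\delta r,\ J/\delta\big)\ge L .
\]
\end{prop}

The proof is in Appendix~\ref{app:imitate}. The condition
$C\rho=C^\top\rho=0$ expresses conservation of energy.
Theorems~\ref{thm:double} and~\ref{thm:ceiling}(b) use $p=1$ and $C=0$. For
Theorem~\ref{thm:unbounded} we use many large groups. Their radii are then
nearly Gaussian, and \eqref{eq:OU} reduces the choice of $C$ to the following
statement about matrices. Its first coordinate plays the role of the energy.

\begin{lemma}\label{lem:matrix}
For every $\ell\ge4$ there are $m\ge2$ and $C_0\in\R^{(m+1)\times(m+1)}$ with
$C_0+C_0^\top\succeq0$ such that $\ell$ is the only eigenvalue of
\[
 M=\left[\begin{pmatrix}1&1\\1&1\end{pmatrix}\oplus0_m\right]
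   +\big[\,0_1\oplus C_0\,\big].
\]
\end{lemma}

The proof is in Appendix~\ref{app:matrix}.

\section{Conclusion}\label{sec:conclusion}

Near a fixed Gaussian, the Fisher rate is an asymptotic upper bound for
constant perturbations of strength $o(1/\delta)$. At strength $1/\delta$ and in
even dimension, the non-Gaussian part of the potential can supply further
acceleration. The gain is unbounded across dimensions for the spectral gap,
and its sharp limit for the worst-case variance is the factor $1+\kappa$.

Three questions remain open. First, our compactness arguments give no bound on
$d_0$, and we do not know whether the limiting gap can be infinite in a fixed
even dimension $d\ge4$. Second, our functions $r$ oscillate on several scales,
and the gain for a typical $r$ is unknown. Third, the matrices $J/\delta$ make
the dynamics stiff, and we make no claim about the cost of the unadjusted
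Langevin algorithm. It would be useful to know whether any of the gain survives
discretization.

\appendix

\section{Preparatory results}\label{app:prep}

\subsection{Limits of modes}

Let $\mu_n=e^{-W_n}$ be probability measures on $\R^p$ such that
$x\cdot\nabla W_n\ge c|x|^2$. Suppose that $W_n$ converges locally uniformly
to the admissible potential of a probability measure $\mu$. Each $\mu_n$
either has an admissible potential, or is a translate of a law of radii as in
Section~\ref{sec:construction}. In the second case its support is an orthant,
and these orthants exhaust $\R^p$. Let $A_n+A_n^\top\succeq cI$, with $c>0$
independent of $n$. Write $\fa_n$ for the associated forms and
$\Lambda_n=\Lambda(\mu_n,A_n,G_0)$.

\begin{lemma}\label{lem:limit}
Suppose that $\Lambda_\infty:=\liminf\Lambda_n<\infty$. Along a subsequence,
choose $\eta_n$-modes $(\lambda_n,f_n)$ of the type that defines $\Lambda$,
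with $\Re\lambda_n+\eta_n\to\Lambda_\infty$. A further subsequence of $f_n$
converges weakly in $H^1_{\rm loc}$ and strongly in $L^2_{\rm loc}$ to some
$f\in H^1(\mu)$ with mean zero and $\|f\|=1$.

Let $\fa$ be the form of $(\mu,A,G)$, and assume the following.
\begin{itemize}
\item[$(*)$] The function $f$ is $G$-invariant. Each $G$-invariant test
function $\phi$ is a uniform limit of $G_0$-invariant test functions $\phi_n$,
supported in one compact set, such that $\fa_n(f_n,\phi_n)\to\fa(f,\phi)$.
\end{itemize}
Then $\Lambda(\mu,A,G)\le\Lambda_\infty$. Condition $(*)$ holds whenever
$G=G_0$ and $A_n\to A$ boundedly almost everywhere.
\end{lemma}

\begin{proof}
For a test function $h$, integration by parts in $L^2(\mu_n)$ gives
\[
 c\,\||x|h\|^2\le\int(x\cdot\nabla W_n)|h|^2\,\mathrm d\mu_n
 \le p\|h\|^2+2\,\||x|h\|\,\|\nabla h\| .
\]
For a law of radii there is no boundary term, because the density vanishes on
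the boundary of the orthant. By density,
\begin{equation}\label{eq:tail}
 \||x|h\|_{L^2(\mu_n)}\le K\|h\|_{H^1(\mu_n)}
\end{equation}
for all $h\in H^1(\mu_n)$, with $K$ independent of $n$.

Taking $\phi=f_n$ in \eqref{eq:mode} gives
\begin{equation}\label{eq:energy}
 \Re\,\fa_n(f_n,f_n)\le\Re\lambda_n+\eta_n .
\end{equation}
Thus $\|f_n\|_{H^1(\mu_n)}$ is bounded. Rellich's theorem yields $f$, and
\eqref{eq:tail} lets us pass the mean and the norm to the limit.

Under $(*)$, choose an invariant test function with
$\langle f,\phi\rangle\ne0$. Inequality \eqref{eq:mode} for $\phi_n$ shows that
$\lambda_n$ is bounded. Along a subsequence
$(\lambda_n,\eta_n)\to(\lambda,\eta)$, and passing to the limit in
\eqref{eq:mode} shows that $(\lambda,f)$ is an $\eta$-mode. The constraint
$\eta=0$ or $\Re\lambda=0$ is preserved, and $\Re\lambda+\eta=\Lambda_\infty$.
For the last assertion, take $\phi_n=\phi$ and note that
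$A_n^\top\nabla\phi\to A^\top\nabla\phi$ in $L^2$.
\end{proof}

The inequality in the lemma is trivial when $\Lambda_\infty=\infty$, so we do
not mention that case again.

\subsection{Averaging over the fast rotation}

For the rest of this appendix we use the setting of
Section~\ref{sec:construction}. Let $\T=\{e^{tJ_0}\}$ be the circle group, and
let $\bar S$ be the average of $e^{-tJ_0}Se^{tJ_0}$ over it. This matrix is
obtained by averaging the two entries of $S$ in each plane. Put
$\mathcal O=\{y:z_j\ne0\text{ for all }j\}$, an open set of full measure. A
real function, vector field or matrix field is \emph{regular} if it is smooth,
has compact support in $\mathcal O$, and is preserved by the action of $\T$.

\begin{lemma}\label{lem:average}
Let $H$ be a regular function. Let $t_n\to\infty$ and $\delta_n>0$ satisfy
$\delta_nt_n\to0$, and put
\[
 \mu_n\propto\exp\big(-W_0-\delta_n(t_ne^{-|y|^2/2}-H)\big).
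\]
Then $\liminf_n\Lambda(\mu_n,S+J_0/\delta_n)\ge\Lambda(\mu,\bar S+HJ_0,\T)$.
\end{lemma}

\begin{proof}
The potentials are uniformly strongly convex for large $n$, with minimum at
$0$. So Lemma~\ref{lem:limit} applies with $G_0$ trivial, and we verify $(*)$.

The measure $\tilde\mu_n=e^{-\delta_nH}\mu_n$ is radial. Its potential has
gradient $\delta_n\omega_n(|y|)\,y$, where
\[
 \omega_n(\rho)=\frac{U'(\rho)}{\delta_n\rho}-t_ne^{-\rho^2/2}.
\]
Put $H_n=(1-e^{-\delta_nH})/\delta_n$. Then $H_n\to H$ uniformly, and
$\mu_n/\delta_n=\tilde\mu_n/\delta_n+H_n\mu_n$. Integrating the term with
$\tilde\mu_n$ by parts gives
\begin{equation}\label{eq:split}
 \fa_n(f_n,\phi)=\int\nabla\bar\phi^\top(S+H_nJ_0)\nabla f_n\,\mathrm d\mu_n
 +\int\omega_nf_n\,(J_0y\cdot\nabla\bar\phi)\,\mathrm d\tilde\mu_n .
\end{equation}

\textbf{Step 1: The limit is invariant.}
Fix an integer $j\ne0$ and a test function with
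$J_0y\cdot\nabla\phi=ij\phi$. The first integral in \eqref{eq:split} is
bounded. Replacing $\tilde\mu_n$ by $\mu_n$ in the second changes it by $O(1)$,
since $\delta_n\omega_nH_n$ is bounded. Hence \eqref{eq:mode} gives
\begin{equation}\label{eq:resonance}
 \int(j\omega_n+\Im\lambda_n)\,f_n\bar\phi\,\mathrm d\mu_n=O(1).
\end{equation}
The functions $j\omega_n+\Im\lambda_n$ lie in the span of $1$,
$U'(\rho)/\rho$ and $e^{-\rho^2/2}$. Fix a norm on this space. The distance
from $\omega_n$ to the constants has order $t_n$ if $U'(\rho)/\rho$ is
constant, and order $1/\delta_n$ otherwise. In both cases the norm of
$j\omega_n+\Im\lambda_n$ tends to infinity.

Divide \eqref{eq:resonance} by this norm and pass to a subsequence that does
not depend on $\phi$. We obtain a nonzero analytic function $b$ with
$\int b(|y|)f\bar\phi\,\mathrm d\mu=0$ for all such $\phi$. As $b(|y|)\ne0$
almost everywhere, the $j$th Fourier component of $f$ under $\T$ vanishes.
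This holds for each $j\ne0$, so $f$ is invariant.

\textbf{Step 2: The limit form.}
For invariant $\phi$ the second integral in \eqref{eq:split} is zero. The first
converges to $\int\nabla\bar\phi^\top(S+HJ_0)\nabla f\,\mathrm d\mu$. Since
$f$, $\phi$ and $\mu$ are invariant, we may replace $S$ by $\bar S$.
\end{proof}

\subsection{Lamination}

Let $\mathcal A$ be the set of fields $\bar S+B$ with $B$ regular and
$B+B^\top\succeq0$. For $A\in\mathcal A$, define
\[
 \Lambda^*(A)=\sup_{H\text{ regular}}\Lambda(\mu,A+HJ_0,\T).
\]
Adding a regular multiple of $J_0$ to $A$ does not change $\Lambda^*(A)$.

On $\mathcal O$, write $z_j=\sqrt{2E_j}\,e^{i\theta_j}$. We regard the
coordinate fields $\partial_{E_j}$ and $\partial_{\theta_j}$ as vectors in
$\R^d$. They satisfy $J_0\nabla E_j=\partial_{\theta_j}$ and
$J_0\nabla\theta_j=-\partial_{E_j}$. A \emph{phase} is a function
\[
 g=\alpha\cdot E-\beta\cdot\theta,\qquad
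 \alpha\in\R^k,\quad\beta\in\mathbb Z^k,\quad
 \textstyle\sum_j\beta_j=0,\quad(\alpha,\beta)\ne0 .
\]
It is circle-valued and $\T$-invariant, its gradient never vanishes on
$\mathcal O$, and
\begin{equation}\label{eq:direction}
 J_0\nabla g=\sum_j(\alpha_j\partial_{\theta_j}+\beta_j\partial_{E_j}).
\end{equation}
The next lemma is a case of the classical formula for laminates. We prove it by
the method of oscillating test functions \citep{tartar2009}. Angle brackets
denote the mean over a variable $s$ on the circle.

\begin{lemma}\label{lem:laminate}
Let $g$ be a phase. Let $A(y,s)$ be smooth, with $A(\cdot,s)\in\mathcal A$ and
with all the fields $A(\cdot,s)-\bar S$ supported in one compact subset of
$\mathcal O$. Assume that $a=\nabla g^\top A\nabla g$ does not depend on $s$.
Put $\tilde A=A-\langle A\rangle$, $A_N(y)=A(y,Ng(y))$ for $N\in\mathbb N$, and
\[
 A_{\rm eff}=\langle A\rangle
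 -a^{-1}\big\langle(\tilde A\nabla g)(\tilde A^\top\nabla g)^\top\big\rangle .
\]
If $A_{\rm eff}\in\mathcal A$, then
$\Lambda^*(A_{\rm eff})\le\liminf_N\Lambda^*(A_N)$.
\end{lemma}

\begin{proof}
Adding $H(y)J_0$ to $A$ changes neither $a$ nor $\tilde A$, and adds $HJ_0$ to
$A_{\rm eff}$. It therefore suffices to verify $(*)$ for $A_N$ and
$A_{\rm eff}$, with $G=G_0=\T$.

Given an invariant test function $\phi$, let $\zeta(y,s)$ be the periodic
solution with mean zero of
\[
 \partial_s\zeta=-a^{-1}\nabla g^\top\tilde A^\top\nabla\phi .
\]
Then $\phi_N(y)=\phi(y)+N^{-1}\zeta(y,Ng(y))$ is an invariant test function,
and uniformly in $y$,
\[
 A_N^\top\nabla\phi_N=Y(y,Ng(y))+O(1/N),\qquad
 Y:=A^\top(\nabla\phi+\partial_s\zeta\,\nabla g).
\]
The definition of $\zeta$ gives
\[
 \langle Y\rangle=A_{\rm eff}^\top\nabla\phi,\qquad
 \nabla g\cdot Y=\nabla g^\top\langle A\rangle^\top\nabla\phi .
\]
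The last expression is independent of $s$, so $\tilde Y=Y-\langle Y\rangle$ is
orthogonal to $\nabla g$. Consequently the divergence
$\mu^{-1}\operatorname{div}\big(\mu\,\tilde Y(y,Ng(y))\big)$ has no term of
order $N$. It equals $h(y,Ng(y))$, where $h$ is smooth, has compact support in
$y\in\mathcal O$, and satisfies $\langle h\rangle=0$.

By the Riemann--Lebesgue lemma, $h(y,Ng(y))\to0$ weakly in $L^2$. Since
$f_N\to f$ strongly in $L^2_{\rm loc}$, integration by parts shows that the
contribution of $\tilde Y$ to $\fa_N(f_N,\phi_N)$ tends to zero. The
contribution of $\langle Y\rangle$ tends to
$\int\nabla\bar\phi^\top A_{\rm eff}\nabla f\,\mathrm d\mu$, by weak
convergence of the gradients.
\end{proof}

Call a matrix field $B$ \emph{tangential} if $By=B^\top y=0$. The vectors
orthogonal to $y$ are those of the form \eqref{eq:direction} with real
coefficients and $\sum_j\beta_j=0$. Write
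$v_j=\partial_{E_j}-\partial_{E_1}$ for $j>1$.

\begin{lemma}\label{lem:add}
Let $A\in\mathcal A$.
\begin{enumerate}
\item[(a)] If $P$ is regular, tangential, symmetric and positive semidefinite,
then $\Lambda^*(A+P)\le\Lambda^*(A)$.
\item[(b)] Let $1<i<j\le k$, let $\sigma$ be a regular function, and let
$\eps>0$. There is $A'\in\mathcal A$ with $\Lambda^*(A')\le\Lambda^*(A)$ and
\[
 A'=A+\sigma(v_jv_i^\top-v_iv_j^\top)
    +b\,\partial_{\theta_1}\partial_{\theta_1}^\top+R,
\]
where $b$ is a regular function and $\sup\|R\|\le\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $g$ be a phase, $\sigma$ a regular function, $v=J_0\nabla g$ and
$a=\nabla g^\top A\nabla g$. Apply Lemma~\ref{lem:laminate} to
\[
 A(y,s)=A+\sqrt{2a}\,\sigma\cos(s)\,J_0 .
\]
Here $\Lambda^*(A_N)=\Lambda^*(A)$ and $A_{\rm eff}=A+\sigma^2vv^\top$. This
proves (a) for $P=\sigma^2vv^\top$, and by iteration for finite sums of such
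terms.

For general $P$, choose finitely many regular functions $\sigma_l$ with
$\sum_l\sigma_l^2=1$ on the support of $P$. Take their supports so small,
modulo $\T$, that on each of them $P$ is uniformly close to a tangential
positive semidefinite field $P_l$ with constant coefficients in the frame
$(\partial_E,\partial_\theta)$. Each $P_l$ is a sum of rank-one terms
$ww^\top$. Each $w$ can be approximated by a real multiple of a vector
\eqref{eq:direction}, since rational $\beta$ are dense in
$\{\sum_j\beta_j=0\}$. Thus $P=\sum_l\sigma_l^2P$ is a uniform limit of sums
$P^{(n)}$ already treated. For each regular $H$, Lemma~\ref{lem:limit} gives
\[
 \Lambda(\mu,A+P+HJ_0,\T)\le\liminf_n\Lambda^*(A+P^{(n)})\le\Lambda^*(A).
\]

(b) Take $g=\theta_1-\theta_i$ and write $e=\partial_{\theta_1}$. Then
$J_0\nabla g=v_i$, $\nabla g\cdot e=1$ and $\nabla g\cdot v_j=0$. Let $\chi$ be
regular and equal to $1$ on the support of $\sigma$. For parameters $t,h>0$,
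put
\[
 q=\sigma v_j/h,\qquad X=t\chi e+\sqrt2\cos(s)\,q,\qquad
 a=\nabla g^\top A\nabla g+t^2\chi^2,
\]
and define
\[
 A(y,s)=A+XX^\top+\sqrt{2a}\,h\chi\cos(s)\,J_0 .
\]
Then $\nabla g^\top A(y,s)\nabla g=a$. The field $X(y,Ng(y))$ is regular and
orthogonal to $y$, so (a) gives $\Lambda^*(A_N)\le\Lambda^*(A)$ for every $N$.
We compute $\langle A(\cdot,s)\rangle=A+t^2\chi^2ee^\top+qq^\top$ and
\[
 \tilde A\nabla g=\sqrt2\cos(s)\,\chi\,(tq+h\sqrt a\,v_i),\qquad
 \tilde A^\top\nabla g=\sqrt2\cos(s)\,\chi\,(tq-h\sqrt a\,v_i).
\]
Using $\chi q=q$, we obtain
\[
 A_{\rm eff}=A+t^2\chi^2ee^\top+\Big(1-\frac{t^2}a\Big)qq^\top
 +h^2\chi^2v_iv_i^\top+\frac t{\sqrt a}\,\sigma(v_jv_i^\top-v_iv_j^\top).
\]
On the support of $\sigma$ we have $a\ge t^2$, so $A_{\rm eff}\in\mathcal A$.
On the same set, $t^2/a\to1$ uniformly as $t\to\infty$. Choose $h$ small and
then $t$ large, and set $A'=A_{\rm eff}$. Lemma~\ref{lem:laminate} completes
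the proof.
\end{proof}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:imitate}}\label{app:imitate}

Let $G=\prod_\alpha SO(2k_\alpha)$. This connected group contains $\T$, and its
invariant functions are the functions of $\rho$. Lift $C$ to
\[
 \hat C=\sum_{\alpha,\alpha'}C_{\alpha\alpha'}(\rho)\,
 \nabla\rho_\alpha\nabla\rho_{\alpha'}^\top .
\]
The vectors $\nabla\rho_\alpha$ are orthonormal. Given $\rho$, the conditional
mean of $\nabla\rho_\alpha^\top\bar S\,\nabla\rho_{\alpha'}$ is
$D_{\alpha\alpha'}$. Therefore
\begin{equation}\label{eq:reduce}
 \Lambda(\mu,\bar S+\hat C,G)=\Lambda(\nu,D+C).
\end{equation}

\textbf{Step 1: Adding $\hat C$.}
Let $\chi$ be regular with $0\le\chi\le1$. The field $\chi\hat C$ is regular,
and it is tangential because $\nabla\rho_\alpha\cdot y=\rho_\alpha$. Each
$\nabla\rho_\alpha$ is a combination of the $\partial_{E_j}$. Hence
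\[
 \chi\hat C=P+\sum_{1<i<j}\sigma_{ij}(v_jv_i^\top-v_iv_j^\top),
\]
with $P$ as in Lemma~\ref{lem:add}(a) and regular functions $\sigma_{ij}$.
Apply part~(a) once, and part~(b) once for each pair. For any $\eps>0$ this
gives $A'\in\mathcal A$ with $\Lambda^*(A')\le\Lambda^*(\bar S)$ and
\[
 A'=\bar S+\chi\hat C+b\,\partial_{\theta_1}\partial_{\theta_1}^\top+R,
 \qquad\sup\|R\|\le\eps .
\]

\textbf{Step 2: Keeping only the radii.}
Let $\Pi(y)$ be the orthogonal projection onto the tangent space of the
$G$-orbit of $y\in\mathcal O$. Let $\chi_n\ge0$ be regular functions that are
eventually equal to $1$ on each compact subset of $\mathcal O$. By
Lemma~\ref{lem:add}(a),
\[
 \Lambda(\mu,A'+n\chi_n\Pi,\T)\le\Lambda^*(\bar S).
\]
Apply Lemma~\ref{lem:limit} to this sequence. By \eqref{eq:energy},
$n\int\chi_n|\Pi\nabla f_n|^2\,\mathrm d\mu$ is bounded, so $\Pi\nabla f=0$
almost everywhere. Since $G$ is connected, $f$ is $G$-invariant. Every
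$G$-invariant test function has $\Pi\nabla\phi=0$, so $(*)$ holds with
$\phi_n=\phi$. We conclude that $\Lambda(\mu,A',G)\le\Lambda^*(\bar S)$.

The term containing $b$ does not affect the form on $G$-invariant functions,
so we may delete it. Now let $\eps\to0$ and $\chi\to1$.
Lemma~\ref{lem:limit} and \eqref{eq:reduce} give
\[
 L<\Lambda(\nu,D+C)\le\Lambda^*(\bar S).
\]

\textbf{Step 3: Choosing $r$.}
Fix a regular $H$ with $\Lambda(\mu,\bar S+HJ_0,\T)>L$. Put
$r_t(y)=te^{-|y|^2/2}-H(y)$ and $\mu_{\delta,t}\propto e^{-W_0-\delta r_t}$.
We claim that, for some $t$,
\[
 \liminf_{\delta\to0}\Lambda(\mu_{\delta,t},S+J_0/\delta)>L .
\]
Otherwise we could take $t_n=n$ and find $\delta_n\le n^{-2}$ with rate at most
$L+1/n$, contradicting Lemma~\ref{lem:average}. Set $r(x)=r_t(S^{1/2}x)$. This
is a Schwartz function with $\nabla r(0)=0$. The change of variables
$y=S^{1/2}x$ turns $I-J/\delta$ into $S+J_0/\delta$, which proves the
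proposition.\qed

\subsection{Proof of Theorem~\ref{thm:double}}\label{app:double}

After an orthogonal change of variables, $S$ is diagonal. Take
$U(\rho)=\rho^2/2$, $p=1$ and $C=0$, so that $D=\gamma_\star$. The operator
associated with $(\nu,D)$ is $\gamma_\star(-\Delta+y\cdot\nabla)$ restricted to
radial functions. It is self-adjoint. Its eigenfunctions are the Laguerre
polynomials in $|y|^2/2$, with eigenvalues
$0,2\gamma_\star,4\gamma_\star,\dots$. Thus $\psi(\nu,D)=2\gamma_\star$, and
Proposition~\ref{prop:imitate} and \eqref{eq:order} give the result.\qed

\subsection{Proof of Lemma~\ref{lem:matrix}}\label{app:matrix}

Put $z_1=\ell-1$, $z_0=z_1+1/z_1$ and $R=\ell-\frac12$, so that $z_1<z_0<R$.
For $m\ge2$, set $\eta=z_1z_0^{m+1}$ and
\[
 q(z)=\frac{z^{m+1}-\eta(z-z_1)}{z-z_0},\qquad h(z)=-\frac{\eta z}{q(z)} .
\]
The numerator of $q$ vanishes at $z_0$, so $q$ is a real monic polynomial of
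degree $m$. Since $z_0<R$, we have $\eta R^{-m}\to0$. For large $m$ and
$|z|\ge R$ it follows that
$|\eta(z-z_1)|\le2\eta|z|\le\frac12|z|^{m+1}$, and so
$|q(z)|\ge|z|^m/4$. In particular,
\begin{equation}\label{eq:small}
 \max_{|z|=R}|h(z)|\le4\eta R^{1-m}\longrightarrow0\qquad(m\to\infty).
\end{equation}

We realize $h$ by a backward shift, a standard device in linear systems theory
\citep{fuhrmann1981}. Let $\mathcal K$ be the $m$-dimensional real space of
functions $f=P/q$, where $P$ is a real polynomial of degree less than $m$. It
contains $h$. Expand $f=\sum_{j\ge1}f_jz^{-j}$ on $|z|\ge R$, and use the
Euclidean norm $|f|^2=\sum_jf_j^2R^{-2j}$. This is the mean square of $f$ on
the circle $|z|=R$.

Define $Zf=zf-f_1$. On numerators, $Z$ is multiplication by $z$ modulo $q$. So
$Z$ preserves $\mathcal K$ and $\det(z-Z)=q(z)$. On coefficients,
$(Zf)_j=f_{j+1}$, so $\|Z\|\le R$. Fix an orthonormal basis of $\mathcal K$.
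Let $u$ represent the functional $f\mapsto f_1/(2R)$, and put $w=2Rh$. Then
$|u|\le\frac12$, and $|w|\le\frac12$ for large $m$ by \eqref{eq:small}. For
large $|z|$,
\[
 u^\top(z-Z)^{-1}w=\sum_{j\ge0}h_{j+1}z^{-j-1}=h(z).
\]
Now set
\[
 C_0=\begin{pmatrix}z_1-1/z_1&u^\top\\ w&\ell I-Z\end{pmatrix}.
\]
Its quadratic form at $(\xi,f)$ is at least
$2\xi^2-|\xi||f|+\frac12|f|^2\ge0$. Taking a Schur complement,
\begin{align*}
 \det\big(M-(\ell-z)I\big)
 &=q(z)\det\begin{pmatrix}z-z_1&1\\1&z-1/z_1-h(z)\end{pmatrix}\\
 &=q(z)\,z(z-z_0)+\eta z(z-z_1)=z^{m+2}.
\end{align*}
Hence $\ell$ is the only eigenvalue of $M$.\qed

\subsection{Proof of Theorem~\ref{thm:unbounded}}\label{app:unbounded}

Suppose that the conclusion fails for a sequence of matrices $S_d$ satisfying
the hypotheses, with even $d\to\infty$. We may take
$S_d=\diag(s_1,\dots,s_d)$ with decreasing entries. We use
$U(\rho)=\rho^2/2$.

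\textbf{Step 1: The groups.}
Split the $k=d/2$ planes into the first $\lfloor k/2\rfloor$ and the rest.
Along a subsequence, the means of the $s_i$ over these two halves converge to
$s_+$ and $s_-$. Let $s_*$ be the last entry of the first half. Then
\[
 v\le\frac1d\sum_i(s_i-s_*)^2\le\frac\beta d\sum_i|s_i-s_*|
 \longrightarrow\frac\beta2(s_+-s_-).
\]
So $b:=(s_+-s_-)/2$ is positive. Apply Lemma~\ref{lem:matrix} with
$\ell=\max\{4,L/b\}$ to obtain $m$, $C_0$ and $M$, which do not depend on $d$.

Deal the planes of each half cyclically into $m+1$ groups, so that $p=2m+2$.
Since the $s_i$ are monotone and bounded, the group sums within each half
differ by $O(1)$, and the group sizes differ by at most one. Hence the matrices
$D_d$ of group means converge to
\[
 D=\diag(s_+I_{m+1},\,s_-I_{m+1}).
\]

\textbf{Step 2: The field $C$.}
Choose the following orthonormal basis of $\R^p$. The first two vectors are
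$e_1=(\mathbf1,\mathbf1)/\sqrt p$ and $e_2=(\mathbf1,-\mathbf1)/\sqrt p$. The
next $m$ have coordinate sum zero and are supported in the second half. The
last $m$ have coordinate sum zero and are supported in the first half. In this
basis,
\[
 D-s_-I=b\begin{pmatrix}1&1\\1&1\end{pmatrix}\oplus0_m\oplus2bI_m .
\]
Define $C_\infty=0_1\oplus bC_0\oplus LI_m$ in the same basis. Then
$C_\infty+C_\infty^\top\succeq0$ and $C_\infty e_1=C_\infty^\top e_1=0$.
Moreover,
\[
 D+C_\infty=(s_-I+bM)\oplus(s_++L)I_m ,
\]
whose eigenvalues $s_-+b\ell$ and $s_++L$ both exceed $L$. With
$P_\rho=I-\rho\rho^\top/|\rho|^2$, the field $C(\rho)=P_\rho C_\infty P_\rho$
satisfies the hypotheses of Proposition~\ref{prop:imitate}.

\textbf{Step 3: The Gaussian limit.}
Under the law $\nu_d$, the radii are independent, with densities proportional
to $\rho_\alpha^{2k_\alpha-1}e^{-\rho_\alpha^2/2}$. Put
$\rho_\alpha^*=\sqrt{2k_\alpha-1}$ and $u=\rho-\rho^*$. The potential $W_d$ of
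$u$ satisfies
\[
 \partial_\alpha W_d(u)=u_\alpha(1+\rho^*_\alpha/\rho_\alpha).
\]
Thus $u\cdot\nabla W_d\ge|u|^2$, and $\nabla W_d\to2u$ locally uniformly. By
dominated convergence the normalizing constants converge too, so the densities
converge locally uniformly to that of $\mathcal N(0,I/2)$. Since
$\rho^*/|\rho^*|\to e_1$ and $|\rho^*|\to\infty$, we also have
$C(\rho^*+u)\to C_\infty$ pointwise and boundedly. Lemma~\ref{lem:limit} and
\eqref{eq:OU} now give
\[
 \liminf_d\gamma(\nu_d,D_d+C)\ge
 \gamma\big(\mathcal N(0,I/2),D+C_\infty\big)>2L .
\]
By Proposition~\ref{prop:imitate}, the conclusion of the theorem holds for all
large $d$ in the subsequence. This is a contradiction.\qed

\subsection{Proof of Theorem~\ref{thm:obstruct}}\label{app:obstruct}

Write $\pi_n$ and $\Lg_n$ for the targets and generators. Pass to a subsequence
along which the gaps converge to $\bar\gamma$. We may then pass to further
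subsequences freely.

\textbf{Step 1: Approximate eigenfunctions give eigenvalues.}
Suppose that there are $f_n$ in the domain of $\Lg_n$ and
$\lambda_n\in\mathbb C$ with
\begin{equation}\label{eq:quasi}
 \|f_n\|_{L^2(\pi_n)}=1,\qquad
 \|(\Lg_n+\lambda_n)f_n\|_{L^2(\pi_n)}\to0,\qquad
 \Re\lambda_n\to a\in(0,\infty).
\end{equation}
We claim that $\bar\gamma\le a$, however large $J_n$ may be.

Let $R_n=(1-\Lg_n-i\Im\lambda_n)^{-1}$. If $u=R_nh$ or $u=R_n^*h$, then
$\|u\|^2+\|\nabla u\|^2=\Re\langle h,u\rangle$. So both operators map the unit
ball of $L^2(\pi_n)$ into the unit ball of $H^1(\pi_n)$. Identify $L^2(\pi_n)$
with $L^2(\mathrm dx)$ by multiplying by $\sqrt{\pi_n}$. By \eqref{eq:tail} and
the bound $|\nabla V_n|\le K|x|$, the images of these $H^1$ balls are uniformly
bounded in $H^1(\mathrm dx)$ and in $L^2(|x|^2\mathrm dx)$. They therefore lie
in one compact subset of $L^2(\mathrm dx)$.

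Let $P_N$ be finite-rank orthogonal projections increasing to the identity.
Then $\|(I-P_N)R_n\|$ and $\|(I-P_N)R_n^*\|$ tend to zero uniformly in $n$, and
so does $\|R_n-P_NR_nP_N\|$. Hence a subsequence of $R_n$ converges in norm to
a compact operator $R$. By \eqref{eq:quasi}, $(1+a)^{-1}$ belongs to the
spectrum of $R$, so it is an isolated eigenvalue. By stability of Riesz
projections \citep[Theorem~IV.3.16]{kato1976}, it is a limit of eigenvalues of
$R_n$. Thus $-\Lg_n$ has eigenvalues whose real parts tend to $a>0$, which
proves the claim.

The functions used below are smooth, and they and their first two derivatives
grow at most polynomially. They therefore lie in the domain of $\Lg_n$. Their
norms are bounded below, and the moments of $\pi_n$ are uniformly bounded.

\textbf{Step 2: Parts (i) and (ii).}
The matrix $(I+J_n)S$ is similar to $S+S^{1/2}J_nS^{1/2}$. So the real parts of
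its eigenvalues lie in $[\sigma_{\min}(S),\sigma_{\max}(S)]$ and have mean
$\gamma_\star$. Let $\xi_n^\top(I+J_n)S=\lambda_n\xi_n^\top$ with $|\xi_n|=1$,
and put $f_n(x)=\xi_n^\top x$. Since $|\nabla V_n(x)-Sx|\le\delta_n|x|$,
\[
 -\Lg_nf_n=\xi_n^\top(I+J_n)\nabla V_n
 =\lambda_n\xi_n^\top S^{-1}\nabla V_n
 =\lambda_nf_n+O(\delta_n|\lambda_n||x|).
\]
After normalization and along a subsequence, \eqref{eq:quasi} therefore holds
whenever $\delta_n|\lambda_n|\to0$. For (i), choose an eigenvalue with
$\Re\lambda_n\le\gamma_\star$, and use $|\lambda_n|\le(1+\|J_n\|)\|S\|$. For
(ii), choose a real eigenvalue, which exists because $d$ is odd. It satisfies
$|\lambda_n|\le\sigma_{\max}(S)$.

\textbf{Step 3: Part (iii).}
Put $h_n=V_n-V_n(0)-d/2$ and $q(x)=|Sx|^2-\gamma_\star x^\top Sx$. Since
$\nabla V_n^\top J_n\nabla V_n=0$,
\[
 -\Lg_nh_n=|\nabla V_n|^2-\Delta V_n
 =2\gamma_\star h_n+q+O\big(\delta_n(1+|x|^2)\big).
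\]
If $S$ is a multiple of the identity, then $q=0$ and Step~1 applies with
$a=2\gamma_\star$.

If $d=2$, write $J_n=b_nJ_0$. By (i) we may assume that $|b_n|\to\infty$. In
the coordinates $y=S^{1/2}x$, the quadratic form $q$ is traceless, and the
field $J_0Sx$ generates a rotation with nonzero speed. This generator is
invertible on traceless quadratic forms in the plane. So there is a quadratic
form $\phi$ with $J_0Sx\cdot\nabla\phi=-q$. For $f_n=h_n+\phi/b_n$ we obtain
\[
 -\Lg_nf_n=2\gamma_\star f_n+O\big((\delta_n+|b_n|^{-1})(1+|x|^2)\big),
\]
and Step~1 applies again.\qed

\subsection{Proof of Theorem~\ref{thm:ceiling}}\label{app:ceiling}

\paragraph{The upper bound.}
Put $Z=x\cdot\nabla V-d$. Integration by parts gives
$\E_\pi[Zh]=\E_\pi[x\cdot\nabla h]$ for $h=1$, $h=V$ and $h=Z$. The first two
choices give $\E_\pi Z=0$ and $\operatorname{Cov}_\pi(V,Z)=d$. Since
$\nabla V(0)=0$, we have
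$x^\top\nabla^2V\,x\le\kappa\,x^\top Qx\le\kappa\,x\cdot\nabla V$. The third
choice therefore gives
\[
 \E_\pi Z^2=\E_\pi[x\cdot\nabla V+x^\top\nabla^2V\,x]\le(1+\kappa)d .
\]
By the Cauchy--Schwarz inequality, $\Var_\pi(V)\ge d/(1+\kappa)$.

Let $f=V-\E_\pi V$ and $u=(-\Lg_J)^{-1}f$, so that
$\langle u,f\rangle=\|\nabla u\|^2$. The field $\pi J\nabla V$ is divergence
free, so $\int\nabla V^\top J\nabla u\,\mathrm d\pi=0$. Hence
\[
 \|f\|^2=\int\nabla V^\top(I-J)\nabla u\,\mathrm d\pi
 =\int\nabla V\cdot\nabla u\,\mathrm d\pi
 \le\sqrt{\Tr(\F)\,\langle u,f\rangle}.
\]
It follows that
\[
 \tau(V,J)\ge\frac{\langle u,f\rangle}{\|f\|^2}
 \ge\frac{\Var_\pi(V)}{\Tr(\F)}\ge\frac d{(1+\kappa)\Tr(\F)} .
\]
With \eqref{eq:order}, this proves (a).

\paragraph{The example.}
Fix $\kappa'\in(1,\kappa)$ and put $\rho_0=\sqrt d-d^{1/4}$. Define $U(0)=0$
and
\[
 U'(\rho)=\rho+(\kappa'-1)\int_0^\rho\frac{\mathrm ds}{1+e^{\rho_0^2-s^2}} .
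\]
The function $U$ is even and real analytic, so $W_0=U(|y|)$ is smooth. The
eigenvalues of $\nabla^2W_0$ are $U''(\rho)$ and $U'(\rho)/\rho$, and both lie
in $[1,\kappa']$. For $0\le s\le\rho_0$ the integrand is at most
$e^{-\rho_0(\rho_0-s)}$. Hence, for $\rho\ge0$,
\begin{equation}\label{eq:Uprime}
 \rho\le U'(\rho)\le\rho+(\kappa'-1)\big((\rho-\rho_0)_++1/\rho_0\big).
\end{equation}

The law $\nu_d$ of $|y|$ has potential $\tilde U=U-(d-1)\log\rho$, and
$\tilde U''\ge1$. Its minimizer $\rho^*$ solves $\rho U'(\rho)=d-1$, so
$\rho^*\le\sqrt d$. For fixed $u\ge0$, \eqref{eq:Uprime} gives
\[
 (\rho_0+u)\,U'(\rho_0+u)=d-2d^{3/4}+O(\sqrt d)<d-1
\]
for large $d$. Thus $\rho^*-\rho_0\to\infty$. Consequently
\[
 \tilde U''(\rho^*+u)=U''(\rho^*+u)+\frac{d-1}{(\rho^*+u)^2}
 \longrightarrow\kappa'+1
\]
locally uniformly in $u$. So the density of $\rho-\rho^*$ converges locally
uniformly to that of $\mathcal N(0,(1+\kappa')^{-1})$. Lemma~\ref{lem:limit}
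and \eqref{eq:OU} give
\[
 \liminf_d\psi(\nu_d,1)\ge1+\kappa' .
\]

Since $\rho^*-\rho_0\le d^{1/4}$, \eqref{eq:Uprime} also shows that the bounded
variable $U'(\rho)/\rho$ tends to $1$ in probability. The Fisher rate of $W_0$
is therefore
\[
 \frac1d\,\E\Big[U''(\rho)+(d-1)\frac{U'(\rho)}\rho\Big]\longrightarrow1 .
\]
Choose $\kappa'$ close to $\kappa$, and then $d$ large and even. Apply
Proposition~\ref{prop:imitate} with $S=I$, $p=1$, $C=0$ and $\Lambda=\psi$. As
$\delta\to0$, the Fisher matrix of $W_0+\delta r$ converges to that of $W_0$,
and its Hessian lies between $(1-O(\delta))I$ and $(\kappa'+O(\delta))I$. A
sufficiently small $\delta$ gives (b).\qed

\end{document}
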